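# Undiscounted Strategic Experimentation without the Bellman Equation

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Bolton and Harris (2000) study the Brownian experimentation game of Bolton and Harris (1999) when there is no discounting and the players receive a free background signal. Their main theorem, contained in their Propositions 12–15, describes all Markov-perfect best responses, classifies all Markov-perfect equilibria, and identifies the equilibria with the highest aggregate pay-off. Strategies need only be Borel measurable, and equilibria need not be symmetric.

Their proof uses dynamic programming. It derives a Bellman equation by an infinitesimal argument, separates the value function from the maximization, and solves boundary-value problems for individual and aggregate pay-offs. The first step is delicate, since the value function need not be twice continuously differentiable. Keller and Rady (2020) verify the equilibrium property for more general pay-off processes, using viscosity solutions, a comparison principle and an estimate of the speed of learning. They confine attention to Lipschitz strategies and to the symmetric equilibrium.

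This paper proves the theorem by computing pay-offs directly. Whatever the players do, their belief is a martingale that converges to 0 or 1. One application of Itô's formula then shows that the expected quadratic variation accumulated in any set of beliefs is the same under all strategies. A player's loss is therefore an integral of static losses against a weight that nobody can influence, and it can be minimized point by point. No value function, verification theorem or rate of convergence is needed. The static analysis also becomes shorter: all incentive constraints compare a player's action with one common number, and adding them up identifies the best equilibria.

Several ingredients are borrowed. The static loss and its rearrangements (7) and (9) are due to Bolton and Harris, who extract them from the Bellman equation. The weight is the Green function of their boundary-value problem. Lemma 3 is a form of the classical fact that expected local time depends only on the initial and terminal distributions; see, for example, Gilat, Meilijson and Sacerdote (2020, Section 3). Morris and Strack (2019) use a closely related fact to turn sampling costs into static information costs, and Ekström and Karatzas (2022) measure cost per unit of information in a one-player estimation problem. The contribution here is to use this invariance in place of dynamic programming in the game, and to shorten the static argument.

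The original statements need two small corrections. Conditions imposed at every belief are necessary only outside a null set of interior beliefs, and the condition for maximal aggregate pay-off is necessary only when the prior is interior. The theorem is proved in this form, and the end of Section 7 shows that neither qualification can be dropped.

## 2. The Model

Each of $N\ge1$ players chooses continually between a safe action, which pays $s\,dt+\sigma\,dZ_i$, and a risky action, which pays $\mu\,dt+\sigma\,dZ_i$. The unknown $\mu$ equals $h$ with prior probability $p_0$, and $l$ otherwise. Actions and pay-offs are public, as is a background signal $\sqrt{x_0}\,\mu\,dt+\sigma\,dZ_0$. The processes $Z_0,\dots,Z_N$ are independent Brownian motions. Throughout, $l<s<h$, $\sigma>0$ and $x_0>0$.

A mixed action $\alpha_i\in[0,1]$ is a probability of playing risky. For a profile $\alpha\in[0,1]^N$, put

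$$S(\alpha)=\sum_{i=1}^N\alpha_i,\qquad X(\alpha)=x_0+S(\alpha),\qquad X_{-i}(\alpha)=X(\alpha)-\alpha_i .$$

Thus $S$ is total experimentation, $X$ is the rate at which information arrives, and $X_{-i}$ is the part of that rate which player $i$ does not control.

## 3. The Objective

Let $q$ be the probability currently assigned to $\mu=h$. Define the gain from full information $v$ and the opportunity cost of experimentation $c$ by

$$v(q)=q(h-s),\qquad c(q)=s-(1-q)l-qh .$$

The expected flow pay-off of a mixed action $a$ falls short of the full-information pay-off $(1-q)s+qh$ by the *regret*

$$r(q,a)=v(q)+a\,c(q)=(1-a)\,q\,(h-s)+a\,(1-q)(s-l)\ \ge 0. \tag{1}$$

Write $p(t)$ for the common belief at time $t$, and $a_i(t)$ for player $i$'s mixed action. The criterion of Bolton and Harris is then:

**Definition 1.** Player $i$'s *pay-off* is $-\mathbb E\int_0^\infty r(p(t),a_i(t))\,dt\in[-\infty,0]$.

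## 4. The Dynamics of Beliefs

A *Markov strategy* is a Borel map $\xi_i:[0,1]\to[0,1]$ from beliefs to mixed actions. Put $\Phi(q)=\big(q(1-q)(h-l)/\sigma\big)^2$. The game is defined by the following law of motion, which expresses Bayes' rule.

**Definition 2.** A *belief process* for the profile $\xi=(\xi_1,\dots,\xi_N)$ and the prior $p_0$ is a continuous martingale $p$ with values in $[0,1]$, with $p(0)=p_0$, and with quadratic variation

$$d\langle p\rangle_t=X\big(\xi(p(t))\big)\,\Phi(p(t))\,dt. \tag{2}$$

Such a process exists: solve the Lipschitz equation $dY=\sqrt{\Phi(Y)}\,dW$ from $Y(0)=p_0$, where $W$ is a Brownian motion; let $\tau$ be the inverse of $u\mapsto\int_0^u dz/X(\xi(Y(z)))$; and put $p(t)=Y(\tau(t))$. Uniqueness in law will not be needed, since the arguments apply whichever belief process is attached to each pair $(\xi,p_0)$.

Put $K(q)=2\big(\min\{p_0,q\}-p_0q\big)$. Then:

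**Lemma 3.** *For every belief process and every Borel function $f:[0,1]\to[0,\infty)$,*

$$\mathbb E\int_0^\infty f(p(t))\,d\langle p\rangle_t=\int_0^1 f(q)K(q)\,dq. \tag{3}$$

The point is that the strategies do not appear on the right.

*Proof.* Since $p$ is a martingale in $[0,1]$, it converges almost surely and $\mathbb E\langle p\rangle_\infty\le1$. By (2), $x_0\int_0^\infty\Phi(p(t))\,dt\le\langle p\rangle_\infty<\infty$ almost surely, so the limit is a zero of $\Phi$. Having mean $p_0$, the limit equals 1 with probability $p_0$, and 0 otherwise.

Each side of (3) integrates $f$ against a finite measure on $[0,1]$, so it suffices to consider continuous $f$. Put $F(z)=2\int_0^z(z-q)f(q)\,dq$. Then $F(0)=0$, $F'$ is bounded and $F''=2f$. Itô's formula and bounded convergence give

$$\mathbb E\int_0^\infty f(p(t))\,d\langle p\rangle_t=\lim_{T\to\infty}\mathbb E F(p(T))-F(p_0)=p_0F(1)-F(p_0).$$

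The last expression is $\int_0^1 2\big[p_0(1-q)-(p_0-q)^+\big]f(q)\,dq=\int_0^1f(q)K(q)\,dq$. ∎

## 5. Definition of Equilibrium

Let $g_i(\xi;p_0)$ denote player $i$'s pay-off when the prior is $p_0$ and each player $j$ chooses $a_j(t)=\xi_j(p(t))$.

**Definition 4.** A Markov strategy $\xi_i$ is a *perfect best response* to $\xi_{-i}$ if it maximizes $g_i(\,\cdot\,,\xi_{-i};p_0)$ over Markov strategies for every $p_0\in[0,1]$. An *equilibrium* is a profile of mutual perfect best responses.

A property will be said to hold for *essentially all* $q$ if it holds at $q=0$, at $q=1$, and at Lebesgue-almost every $q\in(0,1)$.

## 6. Characterization of Best Responses

If $p_0\in\{0,1\}$, then the belief never moves. By (1), player $i$ obtains 0 if $\xi_i(p_0)=p_0$, and $-\infty$ otherwise. Her strategy is therefore optimal at both of these priors iff

$$\xi_i(0)=0\quad\text{and}\quad\xi_i(1)=1. \tag{4}$$

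For $p_0,q\in(0,1)$, define the *static loss* $L_i$ and the *weight* $w$ by

$$L_i(q,\alpha)=\frac{r(q,\alpha_i)}{X(\alpha)},\qquad w(q)=\frac{K(q)}{\Phi(q)}>0 .$$

Then:

**Proposition 5.** *For every Markov profile $\xi$ and every $p_0\in(0,1)$,*

$$-g_i(\xi;p_0)\ \ge\ \int_0^1L_i(q,\xi(q))\,w(q)\,dq, \tag{5}$$

*with equality if (4) holds.*

*Proof.* In Lemma 3, take $f(q)=L_i(q,\xi(q))/\Phi(q)$ on $(0,1)$ and $f(0)=f(1)=0$. By (2), the left side of (3) is the expected regret incurred while $0<p(t)<1$. Any regret incurred at 0 or 1 is non-negative, and it vanishes under (4). ∎

The cost $c(q)$ is positive precisely when $q<b=(s-l)/(h-l)$. The *incentive to experiment* is $\beta(q)=v(q)/c(q)$ for $q<b$, and $\beta(q)=+\infty$ for $q\ge b$. It starts at 0 and is strictly increasing on $[0,b)$. For $\gamma\in[0,+\infty]$, consider the rule

$$\alpha_i=0\ \text{ if }\ \gamma<X_{-i}(\alpha),\qquad \alpha_i=1\ \text{ if }\ \gamma>X_{-i}(\alpha). \tag{6}$$

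**Proposition 6.** *The Markov strategy $\xi_i$ is a perfect best response to $\xi_{-i}$ iff, for essentially all $q$, (6) holds with $\alpha=\xi(q)$ and $\gamma=\beta(q)$.*

That is, a player compares her incentive to experiment with the information that she receives for free.

*Proof.* At $q=0$ and $q=1$, rule (6) is just (4). For $q\in(0,1)$, write

$$L_i(q,\alpha)=c(q)+\frac{v(q)-c(q)X_{-i}}{X_{-i}+\alpha_i}. \tag{7}$$

The numerator has the sign of $\beta(q)-X_{-i}$; for $q\ge b$ this is because $c(q)\le0<v(q)$. Hence (6) says exactly that $\alpha_i$ minimizes $L_i$, given the other players' actions.

Let $\xi_i^*(q)$ be 1 if $\beta(q)>X_{-i}(\xi(q))$, and 0 otherwise. This Markov strategy satisfies (4) and minimizes the integrand of (5) at every $q$. By Proposition 5, it is a perfect best response.

Its pay-off is finite. Indeed, the action $\alpha_i=q$, which is the rule of Thompson (1933), has regret $(h-l)q(1-q)$. Since $K(q)\le2q(1-q)$, the minimized integrand is at most

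$$\frac{(h-l)q(1-q)}{x_0}\cdot\frac{2q(1-q)}{\Phi(q)}=\frac{2\sigma^2}{(h-l)x_0}.$$

It follows that $\xi_i$ is a perfect best response iff it satisfies (4) and, for every interior prior, yields the same finite integral as $\xi_i^*$. As $w>0$, the integrals agree iff $\xi_i(q)$ minimizes $L_i$ for almost every $q$. ∎

## 7. Characterization of Equilibrium

Given $\alpha$, let $k_1$ count the players with $\alpha_i=1$, and let $k_M$ count the *mixers*, for whom $0<\alpha_i<1$. Following Bolton and Harris, let $E(\gamma)$ consist of the profiles of the following five kinds:

- (i) $k_M=0$, $k_1=0$ and $\gamma\le x_0$;
- (ii) $k_M=0$, $0<k_1<N$ and $x_0+k_1-1\le\gamma\le x_0+k_1$;
- (iii) $k_M=0$, $k_1=N$ and $\gamma\ge x_0+N-1$;
- (iv) $k_M=1$ and $\gamma=x_0+k_1$;
- (v) $k_M\ge2$, $x_0+k_1<\gamma<x_0+k_1+k_M-1$, and every mixer uses the probability $(\gamma-x_0-k_1)/(k_M-1)$.

Then:

**Proposition 7.** *A Markov profile $\xi$ is an equilibrium iff $\xi(q)\in E(\beta(q))$ for essentially all $q$.*

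*Proof.* By Proposition 6, it suffices to show that $\alpha\in E(\gamma)$ iff (6) holds for all $i$. Put $d=X(\alpha)-\gamma$. Since $X_{-i}-\gamma=d-\alpha_i$, rule (6) is equivalent to

$$\alpha_i>0\ \Rightarrow\ \alpha_i\ge d,\qquad\quad \alpha_i<1\ \Rightarrow\ \alpha_i\le d. \tag{8}$$

So playing safe requires $d\ge0$, playing risky requires $d\le1$, and mixing requires $\alpha_i=d$.

If nobody mixes, then $d=x_0+k_1-\gamma$, and these requirements are (i)–(iii). If somebody mixes, her requirement puts $d$ in $(0,1)$ and so implies the requirements of the non-mixers. What remains is that the mixers use a common probability $a\in(0,1)$ with $a=x_0+k_1+k_Ma-\gamma$. This is (iv) when $k_M=1$, and (v) when $k_M\ge2$. ∎

Next, let $\bar E(\gamma)$ be the set of maximizers of $S$ on $E(\gamma)$, and put $y=\gamma-x_0$. If $y<0$, then the all-safe profile is the only member of $E(\gamma)$. If $y\ge N-1$, then by (iii) the all-risky profile is the only member of $\bar E(\gamma)$. Otherwise $n-1\le y<n$ for a unique $n\in\{1,\dots,N-1\}$. In that case, say that a profile has

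- *type P* if $n$ players play risky and the rest play safe;
- *type M* if $n+1$ players use the probability $y/n$ and the rest play safe.

**Proposition 8.** *Let $n\in\{1,\dots,N-1\}$ and $n-1\le y<n$. Then $\bar E(\gamma)$ consists of the profiles of type P if $y<n-1+\frac1{n+1}$, those of type M if $y>n-1+\frac1{n+1}$, and those of both types if equality holds.*

As the incentive grows, maximal experimentation thus alternates between pure and shared effort.

*Proof.* Here $d=S-y$. Type P has $S=n$ and $d=n-y\in(0,1]$. Type M has $S=(n+1)y/n$ and $d=y/n\in[0,1)$. Both satisfy (8), and so belong to $E(\gamma)$.

Now take any $\alpha\in E(\gamma)$, and suppose that exactly $k$ players have $\alpha_i>0$. If $k\le n$, then $S\le n$, with equality only for type P. If $k\ge n+1$, then adding the $k$ inequalities $\alpha_i\ge d$ gives $S\ge k(S-y)$. Hence

$$0<S\le\frac{k}{k-1}\,y\le\frac{n+1}{n}\,y .$$

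The last bound is attained only if $k=n+1$ and all $k$ positive actions equal $d$, that is, only for type M.

It remains to compare $n$ with $(n+1)y/n$. The latter increases with $y$, and the two agree at $y=n^2/(n+1)=n-1+\frac1{n+1}$. ∎

**Proposition 9.** *Let $p_0\in(0,1)$. A Markov profile $\xi$ is an equilibrium that maximizes $\sum_ig_i(\,\cdot\,;p_0)$ among equilibria iff $\xi(q)\in\bar E(\beta(q))$ for essentially all $q$. Such profiles exist.*

In particular, the best equilibria are the same for all interior priors.

*Proof.* Select $\bar\xi(q)\in\bar E(\beta(q))$ by letting the lowest-numbered players experiment and choosing type P at ties. By the explicit description above, $\bar\xi$ is Borel, and by Proposition 7 it is an equilibrium.

Each side of the asserted equivalence implies that $\xi$ is an equilibrium, so assume this. The condition at $q=0$ and $q=1$ then holds, since $E(0)$ and $E(+\infty)$ are singletons. By Proposition 5, $-\sum_ig_i(\xi;p_0)=\int_0^1L(q,\xi(q))\,w(q)\,dq$, where

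$$L(q,\alpha)=\sum_{i=1}^NL_i(q,\alpha)=c(q)+\frac{Nv(q)-x_0c(q)}{x_0+S(\alpha)}. \tag{9}$$

This integral is finite, by the bound in the proof of Proposition 6.

If $\beta(q)>x_0$, then $Nv-x_0c\ge v-x_0c>0$, so $L$ is strictly decreasing in $S$. If $\beta(q)<x_0$, then $E(\beta(q))$ is a singleton. Only one belief has $\beta(q)=x_0$. For almost every $q$, therefore, $L(q,\xi(q))\ge L(q,\bar\xi(q))$, with equality iff $\xi(q)\in\bar E(\beta(q))$. Integrating against $w>0$ gives the result. ∎

Propositions 6, 7, 9 and 8 are, respectively, Propositions 12, 13, 14 and 15 of Bolton and Harris (2000), with the two corrections announced in the Introduction.

First, they write "all" for "essentially all". Their sufficiency claims follow at once, but necessity at every belief is false. If $\bar\xi$ is altered so that everybody plays safe at a single $q\in(b,1)$, it remains a best equilibrium, although (6) fails at $q$. The discrepancy is harmless: replacing an equilibrium by $\bar\xi$ on its exceptional null set makes the condition hold everywhere and, by Proposition 5, changes no pay-off.

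Secondly, their Proposition 14 allows $p_0\in\{0,1\}$. At these priors every equilibrium has aggregate pay-off 0. Maximal experimentation is then sufficient for maximal pay-off, but for $N\ge2$ it is not necessary.

## 8. Conclusion

With background information, the players determine how quickly beliefs move, but not how much expected variation accumulates at each belief. Without discounting, the dates at which regret is incurred are irrelevant. Together these facts reduce the game to a family of static games, one for each belief, in which every player minimizes regret per unit of information. Both the classification of equilibria and the description of the best ones then follow from the inequalities (8).
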